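# Step Function Estimation of Mixture Models: A Short Consistency Proof and a Corrected Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xu, Zhu and Zhang [16] asserts that the *step function estimator* of a mixture density is consistent, and that under a Hölder condition its uniform error is $\mathcal O_p(n^{-1/2})$. The theorem cannot be proved at this strength, because it is false. We show that no estimator attains this rate for Gaussian mixtures, and that the Hölder condition implies no rate at all. We then give short proofs of what is true. Almost sure consistency follows from one inequality and one subsequence, under a separability condition on the components. The Gaussian rate holds with an extra factor $\log n$. For positive continuous components on a compact domain, the claimed rate holds for the whole model exactly when they span a finite-dimensional space. The proofs use no identifiability, metric entropy or asymptotic likelihood theory.

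## 1 Introduction

A mixture model represents an unknown density as an average of known component densities. Restricting the component parameters to a finite grid makes likelihood maximization a convex problem. Earlier work on the accuracy of such estimators follows three directions: consistency, upper bounds on the rate, and lower bounds.

For consistency, the simplest general proof we know is that of Pfanzagl [12], as streamlined by Chen [2]. It compactifies the space of mixing distributions, covers it by finitely many neighborhoods, and applies the strong law to a likelihood envelope on each. For particular models, Jewell [8] and Groeneboom and Wellner [7] take a more direct route, passing to the limit in the first-order optimality condition.

Upper bounds usually combine entropy estimates with empirical process inequalities. This gives nearly parametric Hellinger rates for Gaussian mixtures [6], recently sharpened in [3, 15], and for exponential families [17].

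Among lower bounds, Kim [9] shows that the minimax risk for Gaussian mixtures exceeds the parametric order. Zhang and Volgushev [18] show that high likelihood guarantees a parametric $\chi^2$ rate only when the mixing distribution has finite support. Neither statement directly refutes [16], which concerns one estimator at each fixed mixing density.

This paper gives such a refutation and proves a corrected theorem. The consistency proof uses the idea of [7, 8]. Our addition is a distance on the sample space for which every mixture is Lipschitz. It removes the model-specific estimates and allows grids that depend on the data.

Section 2 defines the estimator. Section 3 states the results, Section 4 compares the proofs with earlier ones, and Section 5 records what remains open. Complete proofs are in the supplement that follows the references.

## 2 The Step Function Estimator

Let $g(x|\theta)$ be jointly measurable, and a probability density on a Borel set $\mathcal X\subset\mathbb R^q$ for each $\theta\in\Theta\subset\mathbb R^p$. For integrable $b$, write

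$$G_b(x)=\int_\Theta g(x|\theta)\,b(\theta)\,d\theta .$$

The observations $x_1,x_2,\dots$ are independent with density $G=G_a$, where $a$ is an unknown probability density. We write $Pu=\int uG$ and $P_nu=\frac1n\sum_{i=1}^n u(x_i)$.

### 2.1 The Likelihood Functional

Partition $\Theta$ into $m$ cells and choose a *node* $\theta_j$ in each. These choices may depend on $n$. The step function approximation of [16] replaces $G$ by a *grid mixture*

$$F(x)=\sum_{j=1}^m a_j\,g(x|\theta_j),\qquad a_j\ge0,\quad \sum_j a_j=1 .$$

The estimator $\hat G_n$ is a measurably chosen grid mixture that maximizes $\sum_i\log F(x_i)$. Observations at which all $m$ components vanish are omitted from this sum, and we set $0/0=0$.

### 2.2 Optimality of the Solution

Our convergence proofs use only the following standard property of $\hat G_n$.

**Lemma 1.** *Every grid mixture $F$ satisfies $P_n(F/\hat G_n)\le1$.*

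## 3 Statistical Properties of the Estimator

Theorem 2 of [16] makes two claims for $m=\mathcal O(n)$. The first is

$$\hat G_n(x)\xrightarrow{p}G(x)\quad\text{for each }x. \tag{1}$$

The second assumes that $\Theta$ has finite measure and that $h(x,\theta)=g(x|\theta)a(\theta)$ satisfies

$$|h(x,\theta)-h(x,\theta')|\le K|\theta-\theta'|^{1/2}\quad\text{for all }x,\theta,\theta'. \tag{2}$$

Its conclusion is

$$\sup_x|\hat G_n(x)-G(x)|=\mathcal O_p(n^{-1/2}). \tag{3}$$

We address three questions:

1. How many nodes does the solution need?
2. When does (1) hold, and what can be proved in place of (3)?
3. Could another grid, or another estimator, restore (3)?

### 3.1 The Number of Nodes

The first answer is classical [11]. We include it because it is also the correct form of Theorem 1 of [16].

**Theorem 1.** *Suppose the matrix $\mathbf G_{ji}=g(x_i|\theta_j)$ is nonzero. Some maximizer is supported on nodes whose rows of $\mathbf G$ are linearly independent. Hence $\operatorname{rank}\mathbf G\le n$ nodes suffice.*

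An arbitrary row basis need not work. For $n=1$, every nonzero row is a basis, but only a largest row attains the maximum.

### 3.2 Consistency and Corrected Rates

Claim (1) needs a hypothesis on $g$, even under (2). Take $\mathcal X=[0,1)$, $\Theta=[0,2]$, and a Lipschitz density $a$ vanishing on $[1,2]$. At stage $n$ use $2n$ equal cells with interior nodes, never using a node twice. Assign to the $n$ nodes in $(1,2)$ the uniform densities on the $n$ equal bins of $\mathcal X$. At every $\theta$ not assigned in this way, let $g(\cdot|\theta)=1$.

Then $G=1$ and $h(x,\theta)=a(\theta)$, so (2) holds. But $\hat G_n$ is the histogram with $n$ bins, so $\hat G_n(x)=0$ with probability $(1-1/n)^n\to e^{-1}$.

**Definition 1.** *The kernel $g$ is **separable** if the functions $g(x|\cdot)$, $x\in\mathcal X$, are each bounded and form a separable set in the supremum norm. In that case put*

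$$\rho(x,y)=\sup_\theta|g(x|\theta)-g(y|\theta)| .$$

*Let $l(x,\delta)$ be the Lebesgue measure of $\{y:\rho(x,y)<\delta\}$, and let $\mathcal X_0$ be the set of $x$ with $l(x,\delta)>0$ for all $\delta>0$.*

Separability holds if $g$ is continuous in $\theta$ and $\Theta$ is compact. It also holds if $\Theta$ is closed and each $g(x|\cdot)$ is continuous and vanishes at infinity, as in [2]. For arbitrary $\Theta$, it holds if the components are pointwise bounded and equicontinuous in $x$.

**Theorem 2 (Consistency).** *Let $g$ be separable. The nodes and their number may depend on the data. Suppose that, almost surely, some sequence of grid mixtures $G_n$ converges to $G$ almost everywhere. Then $\mathcal X\setminus\mathcal X_0$ is a null set and, almost surely,*

$$\int|\hat G_n-G|\to0,\qquad \hat G_n(x)\to G(x)\quad\text{for every }x\in\mathcal X_0 .$$

*The convergence is uniform on $\mathcal X_0$ if $\inf_{x\in\mathcal X_0}l(x,\delta)>0$ for each $\delta>0$.*

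The condition on the grids is necessary, as the choice $G_n=\hat G_n$ shows. A null set must be allowed in general, since changing $g$ at a single $x$ does not change the law of the data.

**Corollary 1.** *Suppose that, almost surely, the distance from each $\theta\in\Theta$ to the nearest node tends to zero.*

*(a) Let $\Theta$ be compact, $g$ bounded, and $a$ positive and continuous. Under (2), $\sup_{\mathcal X_0}|\hat G_n-G|\to0$ almost surely. If also $\mathcal X$ is an interval and $g$ is continuous in $x$, then $\mathcal X_0=\mathcal X$.*

*(b) If $g(x|\theta)=g_0(x-\theta)$ for a bounded, uniformly continuous density $g_0$ on $\mathbb R^q$, then $\sup_x|\hat G_n-G|\to0$ almost surely, for every $a$.*

Part (b) includes Gaussian components with the exemplar grid $\theta_j=x_j$ used in the experiments of [16].

For rates we work in one dimension with mesh $\mathcal O(1/n)$, as the argument in [16] does. Let $\phi$ be the standard normal density. The *rank* of $g$ is the dimension of the span of its components $g(\cdot|\theta)$.

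**Theorem 3 (Rates).** *Let $\Theta=[-R,R]$. Suppose the nodes are deterministic and every $\theta$ is within $C_0/n$ of a node.*

*(a) If $g(x|\theta)=\phi(x-\theta)$, then, uniformly over all $a$,*

$$\mathbb E\sup_x|\hat G_n(x)-G(x)|^2=\mathcal O\big((\log n)^2/n\big).$$

*(b) Let $\mathcal X$ be a compact interval, and let $g$ be positive, jointly continuous and of finite rank. Then (2) implies (3).*

Rescaling extends (a) to any fixed variance.

### 3.3 Failure of the Claimed Rate

Let $\Theta=[-1,1]$, and let $\mathcal A$ be the set of positive $C^1$ probability densities on $\Theta$, with the $C^1$ norm. This is an open subset of a complete metric space. By Baire's theorem, the complement of a meagre subset of $\mathcal A$ is dense, and in particular nonempty.

**Theorem 4.** *In each case below, for any sequence of estimators $T_n$, the stated bound fails for every $a$ outside a meagre subset of $\mathcal A$.*

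*(a) The bound $T_n(0)-G_a(0)=\mathcal O_p(n^{-1/2})$, for $g(x|\theta)=\phi(x-\theta)$.*

*(b) The bound $\sup_x|T_n-G_a|=\mathcal O_p(n^{-1/2})$, for any positive, jointly continuous $g$ of infinite rank, with $\mathcal X$ a compact interval.*

*(c) The bound $\sup_x|T_n-G_a|=\mathcal O_p(r_n)$, for any prescribed positive sequence $r_n\to0$ and a kernel depending only on $(r_n)$. This kernel is positive and continuous on $[0,1]\times\Theta$, and Lipschitz in $\theta$ uniformly in $x$.*

In (a) and (c), every $a\in\mathcal A$ satisfies (2). Thus (a) refutes (3) for every choice of grids. Part (b) is the converse of Theorem 3(b). Part (c) shows that Corollary 1(a) is best possible: its hypotheses give uniform convergence, but no rate.

## 4 Comparison with Earlier Proofs

The argument of [16] passes through three auxiliary theorems and quotes general results on consistency and asymptotic normality. Its central limit theorem is for fixed $m$ and fixed $x$. It is then applied with $m$ growing like $n$ and uniformly in $x$, with no bound on the variance. Theorem 4 shows that this step cannot be repaired.

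Compared with [2, 12], the proof of Theorem 2 dispenses with the topology on mixing distributions, its compactification, the likelihood envelopes and the finite cover. Its one probabilistic input is Varadarajan's theorem [5, Theorem 11.4.1]: the empirical measures of an i.i.d. sample in a separable metric space converge weakly to the sampling law, almost surely.

The proof of Theorem 3(a) combines three known devices: the bounded likelihood contrast for convex models [14], analyticity of likelihood ratios in a strip (see [17]), and the second moment bound on a linear space (see [1]). Together they replace entropy and chaining by Cauchy–Schwarz. The resulting squared Hellinger bound, $(\log n)^{3/2}/n$, is weaker by a logarithmic factor than those proved for estimators without a grid in [3, 15].

Theorem 4 combines Le Cam's two-point argument [10] with the category proof of the uniform boundedness principle. Hermite perturbations appear in [9], and the dimension count in (b) is Grothendieck's [13, Theorem 5.2]. Arbitrarily slow rates in density estimation go back to [4].

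## 5 Last Comments

The consistency claim of [16] holds, in almost sure form, for separable kernels on any adequate sequence of grids. The rate claim needs further structure, such as finite rank. For Gaussian components and generic $a$, the uniform error is $\mathcal O_p(n^{-1/2}\log n)$ and is not $\mathcal O_p(n^{-1/2})$. We do not determine its exact order.

## References

[1] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

[2] Jiahua Chen. Consistency of the MLE under mixture models. arXiv:1607.01251, 2016.

[3] Jiafeng Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

[4] L. Devroye. On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete*, 62:475–483, 1983.

[5] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

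[6] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263, 2001.

[7] P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[8] N. P. Jewell. Mixtures of exponential distributions. *Ann. Statist.*, 10:479–484, 1982.

[9] A. K. H. Kim. Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20:1802–1818, 2014.

[10] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53, 1973.

[11] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11:86–94, 1983.

[12] J. Pfanzagl. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference*, 19:137–158, 1988.

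[13] W. Rudin. *Functional Analysis*, second edition. McGraw-Hill, 1991.

[14] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[15] X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.

[16] Y. Xu, Y. Zhu and Z. Zhang. Convex approximation to mixture models using step functions. Manuscript with supplement, 2013.

[17] Y. Zhang. Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725, 2026.

[18] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

---

# Supplement: Proofs

### Proof of Lemma 1

The log-likelihood of $(1-t)\hat G_n+tF$, $0\le t\le1$, is largest at $t=0$. Its derivative there is the sum of $F(x_i)/\hat G_n(x_i)-1$ over the retained observations, so this sum is at most zero. □

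### Proof of Theorem 1

Choose maximizing weights $(a_j)$ with smallest support. Suppose a nonzero vector $c$, vanishing off this support, satisfies $\sum_jc_j\mathbf G_{ji}=0$ for all $i$. Changing its sign if needed, assume $\sum_jc_j\le0$. Then some $c_j$ is negative.

Increase $t$ from zero until a positive weight $a_j+tc_j$ first vanishes. The fitted values are unchanged and the total weight lies in $(0,1]$. Normalizing gives a maximizer with smaller support, a contradiction. □

### Proof of Theorem 2

By separability, the supremum defining $\rho$ can be taken over a fixed countable set of $\theta$, so $\rho$-open sets are measurable. The set $\mathcal X\setminus\mathcal X_0$ is covered by null balls, hence by countably many, and so is null.

By Varadarajan's theorem, applied after identifying points at $\rho$-distance zero, almost surely $P_nu\to Pu$ for all bounded $\rho$-continuous $u$. Fix such an outcome for which also $G_n\to G$ almost everywhere.

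Every mixture is 1-Lipschitz for $\rho$ and is at most $\sup_\theta g(x|\theta)$ at $x$. By diagonal selection on a countable dense set, any subsequence has a further subsequence along which $\hat G_n$ converges pointwise to some $H$. Fatou's lemma gives $\int H\le1$. With $n$ restricted to this subsequence, set

$$u_k=\min\Big\{k,\ \inf_{n\ge k}\frac{G_n}{\hat G_n+1/k}\Big\}.$$

The infimum is over an equicontinuous family, so $u_k$ is bounded and $\rho$-continuous. Lemma 1 gives $P_nu_k\le1$ for $n\ge k$, and hence $Pu_k\le1$.

Now $u_k\uparrow G/H$ almost everywhere on $\{G>0\}$, so $\int G^2/H\le1$ by monotone convergence. Therefore

$$\int\frac{(G-H)^2}{H}=\int\frac{G^2}{H}-2+\int H\le0,$$

and $H=G$ almost everywhere. Scheffé's lemma gives $\int|\hat G_n-G|\to0$ along the subsequence, and hence along the whole sequence.

Finally, $\hat G_n-G$ is 2-Lipschitz. Integrating over a ball gives

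$$|\hat G_n(x)-G(x)|\le2\delta+\frac1{l(x,\delta)}\int|\hat G_n-G| ,$$

which proves the pointwise and uniform statements. □

### Proof of Corollary 1

In both cases $g$ is bounded and continuous in $\theta$; in (a) this follows from $g=h/a$. Move the mass of $a$ to the nearest nodes. The resulting grid mixtures converge pointwise to $G$ by dominated convergence.

(a) The functions $g(x|\cdot)=h(x,\cdot)/a$ are uniformly bounded and equicontinuous on $\Theta$. By Arzelà–Ascoli, $\mathcal X$ is totally bounded for $\rho$, so $g$ is separable. Cover $\mathcal X_0$ by finitely many $\delta/2$-balls centered in $\mathcal X_0$. Each $\delta$-ball centered in $\mathcal X_0$ contains one of them, so $\inf_{\mathcal X_0}l(\cdot,\delta)>0$.

If $g$ is continuous in $x$, then equicontinuity in $\theta$ gives $\rho(x,y)\to0$ as $y\to x$. Thus $\mathcal X_0=\mathcal X$ when $\mathcal X$ is an interval.

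(b) Every $\rho$-ball of radius $\delta$ contains a concentric Euclidean ball whose radius depends only on $\delta$. Thus $g$ is separable and $\inf_xl(x,\delta)>0$. □

### Proof of Theorem 3(a)

Constants depend only on $R$ and $C_0$. Put

$$w=\frac{G-\hat G_n}{G+\hat G_n},\qquad \Delta=\int\frac{(G-\hat G_n)^2}{G+\hat G_n}\le2 .$$

Then $Pw^2\le\Delta$, and $2Pw-\Delta=\int(G-\hat G_n)=0$.

*Optimality.* Let $G_n$ be obtained by moving the mass of $a$ to the nearest nodes, so that $\|G_n-G\|_1\le\|\phi'\|_1C_0/n$. Since $(s-1)/(s+1)\le(s-1)/2$ for $s\ge0$,

$$w=\frac{G_n-\hat G_n}{G_n+\hat G_n}+\frac{2\hat G_n(G-G_n)}{(G+\hat G_n)(G_n+\hat G_n)}\le\frac12\Big(\frac{G_n}{\hat G_n}-1\Big)+\frac{2|G-G_n|}{G}.$$

Lemma 1 gives $\mathbb EP_nw\le2\|G-G_n\|_1=\mathcal O(1/n)$.

*Approximation.* The ratios $G/\phi$ and $\hat G_n/\phi$ are averages of the functions $e^{z\theta-\theta^2/2}$. On the strip $|\operatorname{Im}z|<\tau=\pi/(4R)$, their values are nonzero and have argument in $[-\pi/4,\pi/4]$. Two such numbers $\alpha,\beta$ satisfy $\alpha+\beta\ne0$ and $|\alpha-\beta|\le|\alpha+\beta|$. Hence $w$ is analytic on the strip, with $|w|\le1$.

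Let $k=\lceil\log_2(2n)\rceil$. On any real interval of length $\tau$, Cauchy's estimate shows that the Taylor polynomial of degree less than $k$ at the midpoint approximates $w$ within $\sum_{j\ge k}2^{-j}\le1/n$.

Let $B=R+\sqrt{2\log n}$, so that $P(|x|>B)\le1/n$. Cover $[-B,B]$ by $\mathcal O(B)$ disjoint intervals of length $\tau$. Let $V$ consist of the functions that are polynomials of degree less than $k$ on each interval and vanish elsewhere. This space is deterministic and has dimension $d=\mathcal O((\log n)^{3/2})$. Some $v\in V$ satisfies

$$|w-v|\le e:=\frac1n+\mathbf 1_{\{|x|>B\}},\qquad\text{where}\quad Pe\le\frac2n,\quad Pe^2\le\frac4n .$$

*Cauchy–Schwarz.* Take an $L^2(P)$-orthonormal basis $v_1,\dots,v_d$ of $V$, and put $Z^2=\sum_j((P-P_n)v_j)^2$. Then $\mathbb EZ^2\le d/n$ and $(P-P_n)v\le Z\sqrt{Pv^2}$. Thus

$$\frac\Delta2=Pw\le P_nw+(P+P_n)e+Z\Big(\sqrt\Delta+\frac2{\sqrt n}\Big).$$

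The last term is at most $\Delta/4+2Z^2+1/n$. Taking expectations gives $\mathbb E\Delta=\mathcal O(d/n)$.

*The uniform norm.* Let $f=\hat G_n-G$. Since $G+\hat G_n\le2\phi(0)<1$, we have $\|f\|_2^2\le\Delta$. The Fourier transform of $f$ has modulus at most $2e^{-t^2/2}$. Split the inversion integral at $|t|=T$, and use Cauchy–Schwarz and Plancherel on the inner part:

$$\|f\|_\infty\le\sqrt{T\Delta/\pi}+e^{-T^2/2}.$$

With $T=\sqrt{2\log n}$, this gives $\mathbb E\|f\|_\infty^2=\mathcal O((\log n)^2/n)$. □

### Proof of Theorem 3(b)

Let $A_j$ be the set of points nearest to $\theta_j$. By (2), the Riemann sum $\sum_jh(\cdot,\theta_j)|A_j|$ is uniformly within $\mathcal O(n^{-1/2})$ of $G$. Since $\mathcal X$ is bounded, its integral is $1+\mathcal O(n^{-1/2})$. Normalizing gives a grid mixture $G_n$ with $\|G_n-G\|_\infty=\mathcal O(n^{-1/2})$.

Put $f=\hat G_n-G_n$. Then $P(f/G)=0$, and $P_n(f/\hat G_n)\ge0$ by Lemma 1. Hence

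$$P_n\frac{f^2+f\,(G_n-G)}{G\hat G_n}=P_n\frac fG-P_n\frac f{\hat G_n}\le(P_n-P)\frac fG .$$

The function $f$ lies in the finite-dimensional span of the components. Chebyshev's inequality, applied to a fixed basis, bounds the right side by $\mathcal O_p(n^{-1/2})\|f\|_\infty$. All mixtures lie between two positive constants, so

$$P_nf^2\le\mathcal O_p(n^{-1/2})\,\|f\|_\infty .$$

The empirical Gram matrix of the basis converges almost surely to a positive definite matrix. Thus eventually $P_nf^2\ge c\|f\|_\infty^2$ for a constant $c>0$. It follows that $\|f\|_\infty=\mathcal O_p(n^{-1/2})$, which proves (3). □

### Proof of Theorem 4

All three parts follow from one lemma. Let $\mathcal B$ be the space of $C^1$ functions on $\Theta$ with integral zero.

**Lemma 2.** *Let $g$ be positive and bounded, let $S\subset\mathcal X$ be countable, and write $\|f\|=\sup_S|f|$. Suppose $\|T_n-G_a\|=\mathcal O_p(r_n)$ for a nonmeagre set of $a\in\mathcal A$. Then there are $a\in\mathcal A$ and $M,\delta>0$ such that, for $n\ge M$ and $b\in\mathcal B$,*

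$$\|b\|_{C^1}<\delta\quad\text{and}\quad n\int\frac{G_b^2}{G_a}\le\frac12\qquad\Longrightarrow\qquad\|G_b\|\le2Mr_n. \tag{4}$$

*If $r_n=n^{-1/2}$, then every $b\in\mathcal B$ satisfies*

$$\|G_b\|^2\le8M^2\int G_b^2/G_a. \tag{5}$$

*Proof.* Let $\mathbb P_a^n$ be the law of $n$ observations from $G_a$. For each positive integer $M$, put

$$E_M=\big\{a\in\mathcal A:\ \mathbb P_a^n(\|T_n-G_a\|\le Mr_n)\ge3/4\ \text{ for all }n\ge M\big\}.$$

As $a$ varies, $\mathbb P_a^n$ is continuous in total variation and $G_a$ is continuous in the uniform norm. A limit point of $E_M$ therefore satisfies the defining inequality with $Mr_n+\varepsilon$ in place of $Mr_n$, for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows that $E_M$ is closed. The union of these sets is nonmeagre, so some $E_M$ contains a ball, with center $a$ and radius $\delta$.

Under the hypotheses of (4),

$$\chi^2(\mathbb P_{a+b}^n,\mathbb P_a^n)=\Big(1+\int G_b^2/G_a\Big)^n-1\le e^{1/2}-1<1 .$$

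The total variation distance is thus less than $1/2$. Under $\mathbb P_a^n$, the event $\|T_n-G_a\|\le Mr_n$ has probability at least $3/4$, and the event $\|T_n-G_{a+b}\|\le Mr_n$ has probability greater than $1/4$. They intersect, which proves (4).

For (5), we may assume $G_b\ne0$. For any $t>0$ with $t^2\int G_b^2/G_a\le1/2$, apply (4) to $tb/\sqrt n$ with $n$ large. This gives $t\|G_b\|\le2M$, and taking the supremum over $t$ proves (5). □

*Proof of (a).* Suppose the bound holds on a nonmeagre set, and take $S=\{0\}$. We have

$$G_a(x)/\phi(x)=\int_{-1}^1e^{x\theta-\theta^2/2}a(\theta)\,d\theta\ge2e^{-1/2}\min a .$$

So (5) gives $G_b(0)^2\le C\int G_b^2/\phi$ for all $b\in\mathcal B$, with a fixed $C$.

The Hermite polynomials $\mathrm{He}_j=(-1)^j\phi^{(j)}/\phi$ are orthogonal under $\phi$, with squared norms $j!$, and $|\mathrm{He}_{2j}(0)|=(2j)!/(2^jj!)$. Put

$$c_j=\frac{\mathrm{He}_{2j}(0)}{(2j)!},\qquad f=\sum_{j=1}^Jc_j\phi^{(2j)},\qquad s_J=\sum_{j=1}^J\binom{2j}{j}4^{-j}.$$

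Then $f(0)=\phi(0)s_J$ and $\int f^2/\phi=s_J$.

Let $\kappa$ be a smooth probability density supported in $[-\eta,\eta]$, with $\eta<1$. The function $b=\sum_jc_j\kappa^{(2j)}$ belongs to $\mathcal B$, and $G_b=\kappa*f$. As $\eta\to0$, $G_b$ tends pointwise to $f$, while $|G_b(x)|\le C_J\,\phi(x)e^{2|x|}$. Dominated convergence gives $\phi(0)^2s_J^2\le Cs_J$ for every $J$. This is impossible, since $s_J\ge\sum_{j=1}^J(2j+1)^{-1}\to\infty$.

*Proof of (b).* Suppose the bound holds on a nonmeagre set, and take $S$ dense in $\mathcal X$. By (5), $\|f\|_\infty^2\le C\int f^2$ on the space $U=\{G_b:b\in\mathcal B\}$.

Let $f_1,\dots,f_d\in U$ be orthonormal in $L^2(\mathcal X)$. For fixed $x$, apply the inequality to $\sum_jf_j(x)f_j$ and evaluate at $x$. This gives $\sum_jf_j(x)^2\le C$, and integrating gives $d\le C|\mathcal X|$.

Thus $U$ is finite-dimensional, and hence closed in the uniform norm. Approximating point masses by smooth densities shows that $U$ contains every difference $g(\cdot|\theta)-g(\cdot|\theta')$. So $g$ has finite rank, a contradiction.

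*Proof of (c).* Choose integers $n_k\uparrow\infty$ with $r_{n_k}\le8^{-k}$. Choose continuous functions $\psi_k$ supported in $[0,1/n_k]$, with $\int\psi_k=0$ and $\|\psi_k\|_\infty=1$. On $\mathcal X=[0,1]$ define

$$g(x|\theta)=1+\sum_{k\ge1}4^{-k}\cos(\pi k\theta)\,\psi_k(x).$$

This is a density in $x$. It is jointly continuous, lies in $[2/3,4/3]$, and is Lipschitz in $\theta$ uniformly in $x$.

For $b_k(\theta)=k^{-2}\cos(\pi k\theta)\in\mathcal B$ and any $a\in\mathcal A$,

$$\|b_k\|_{C^1}\to0,\qquad G_{b_k}=k^{-2}4^{-k}\psi_k,\qquad n_k\int\frac{G_{b_k}^2}{G_a}\le\frac32\,16^{-k}<\frac12 .$$

If the bound held on a nonmeagre set, then (4), with $S$ dense and $n=n_k$, would give $k^{-2}4^{-k}\le2M\,8^{-k}$ for all large $k$. This is false. □
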